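# Reductions to Automata Prediction That Preserve Description Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of finite automata with $N$ transition structures can be predicted by trying the structures one at a time. We study when it is possible to do better. Call a DFA *primitive* if its letters generate a primitive permutation group on its states and it has both accepting and rejecting states. We prove that **every** class of primitive $s$-state DFAs over a fixed alphabet, with $N$ transition structures, is as hard to predict as any concept class that has descriptions of $\log N-O(\log^2 s)$ bits and can be evaluated in polylogarithmic space. The reduction is randomized, takes quasi-polynomial time, and is the same for every class of automata.

Consequently, an exponential improvement on exhaustive search for predicting DFAs would give one for every polylogarithmic-space class. Assuming that some such class requires exhaustive search at all large description lengths, so does every class of primitive DFAs with more than quasi-polynomially many structures. Assuming the randomized Strong Exponential Time Hypothesis, deciding whether a sample has a consistent $s$-state DFA over $m\ge2$ letters requires time $s^{(1-o(1))(m-1)s}$, which matches enumeration.

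## 1 Introduction

Pitt and Warmuth [21] compared learning problems by means of *prediction-preserving reductions*. Such a reduction transforms examples efficiently and transforms target concepts in a way that need not be computable. They proved that every concept class evaluable in logarithmic space reduces to the deterministic finite automata (DFAs). Kearns and Valiant [15] then showed that, under cryptographic assumptions, DFAs cannot be predicted in polynomial time.

### Two questions about automata

The first question these results leave is how much time DFA prediction takes. There are $s^{(1+o(1))(m-1)s}$ languages accepted by $s$-state DFAs over $m$ letters, and one can search through them. The reduction of [21] enlarges the target polynomially. Even a source problem that requires exhaustive search therefore yields, in general, only a bound of $2^{s^\eta}$ for some $\eta<1$.

The second question is which restrictions on the automaton help. A completeness theorem exhibits one hard family, built for the purpose. It says nothing about a subclass that omits that family.

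### Previous results

DFAs are learnable in polynomial time with membership queries [1]. Cheng [5] recently gave a polynomial-time algorithm for random automata under uniformly random words. Daniely and Vardi [7] showed that worst-case DFAs are hard even under the uniform distribution, assuming local pseudorandom generators.

Random walks on symmetric groups give statistical query lower bounds for automata over growing alphabets [11]. Finding a smallest consistent DFA is NP-hard [12], and lower bounds for it under the Exponential Time Hypothesis appear in [10]. We know of no earlier reduction to DFA prediction that preserves the exponent of exhaustive search, or that applies to arbitrary sparse subclasses.

### Reductions that preserve description length

Our main result, Theorem 4.1, addresses both questions. Let $\mathcal F$ be any class of primitive $s$-state DFAs with $N$ transition structures. Then every prediction problem evaluable in polylogarithmic space, with descriptions of $\log N-O(\log^2s)$ bits, reduces to predicting $\mathcal F$ in randomized quasi-polynomial time. The class may be very sparse, and it need not be decidable. Only the number $N$ matters.

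In [21] the automaton holds a program and the word supplies its data. We exchange these roles, in the spirit of the dual problems discussed there. The word is a program whose input is the transition table of the automaton reading it. It hashes that table to a short string and evaluates the concept described by the string. If $\mathcal F$ is large, some member hashes to the target description. We never need to find that member.

The programs use the commutator constructions of Maurer and Rhodes [19] and Barrington [2]. Those constructions require known group elements, whereas every letter of our automaton acts in an unknown way. We obtain usable elements from random words, as is done in the recognition of black-box symmetric groups [3].

### Hardness results

Impagliazzo, Paturi and Zane [14] developed reductions that preserve exponential complexity for NP problems. Ours play this role for prediction. We show unconditionally that DFAs have the largest prediction exponent of any polylogarithmic-space problem (Theorem 5.2).

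Suppose that some such problem needs time $2^{(1-o(1))k}$ for $k$-bit descriptions, for all large $k$. Then every class of primitive DFAs with $\log N=(\log s)^{\omega(1)}$ needs time $N^{1-o(1)}$ (Theorem 5.3). This lower bound assumes that some prediction problem is hard. For finding a consistent DFA, the randomized Strong Exponential Time Hypothesis suffices (Theorem 5.4).

Section 2 fixes the model. Section 3 compiles formulas into words, Section 4 gives the reduction, and Section 5 draws its consequences. Section 6 shows that, with inverse letters, one word can serve all generating tuples of an alternating or symmetric group at once. Section 7 lists open problems.

## 2 Predictability and Exhaustive Search

Fix an alphabet $\Sigma$ of size $m\ge2$. Constants may depend on $m$, and $\log$ has base 2. Permutations act on the right. We write $x^y=y^{-1}xy$ and $[x,y]=x^{-1}y^{-1}xy$. Formulas use NOT and binary AND.

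**Definition 2.1** A *prediction problem* $R$ assigns to each binary string $z$, called a *key*, a set $c(z)$ of binary words. It is a *polyL problem* if "$w\in c(z)$" is decidable in polylogarithmic space.

Boolean formulas, DFAs, NFAs and grammars in Chomsky normal form give polyL problems. We use the simulation of space by depth [4]. For a polyL problem, given $k$ and a word $w$ of length at most $n$, one can construct a formula $\varphi_w$ of depth $(\log(k+n))^{O(1)}$ that is true on $z\in\{0,1\}^k$ exactly when $w\in c(z)$. The construction takes quasi-polynomial time.

**Definition 2.2** A class is *predictable in time $T$* if a randomized algorithm does the following in $T$ steps. It receives a size parameter, a length bound $n$ and an error bound $\epsilon$. It draws labeled examples of an unknown target in the class, from an arbitrary distribution on words of length at most $n$. It then labels a fresh word from that distribution, erring with probability at most $\epsilon$.

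The size parameter is the key length $k$ or the number of states $s$. The notation $O^*(T)$ suppresses factors that are quasi-polynomial in $k,s,n$ and polynomial in $1/\epsilon$.

**Definition 2.3** The *transition structure* of a DFA is its transition table, up to renaming of states. For a class $\mathcal F$, let $N(\mathcal F)$ be the number of transition structures of its members. A DFA is *primitive* if:

1. every letter permutes the states;
2. the group generated is transitive and preserves no nontrivial partition of the states; and
3. some state accepts and some state rejects.

**Comments:** If its structures can be listed efficiently, $\mathcal F$ is predictable in time $O^*(N(\mathcal F))$. For each structure and start state, check whether some accepting set fits the sample.

Our theorem is false without primitivity. Take states $(i,b)\in\mathbb Z_k\times\mathbb Z_2$, let $a\in\{0,1\}$ send $(i,b)$ to $(i+1,b+az_i)$, and accept when $b=1$. These permutation automata have at least $2^k/2k$ structures, but Gaussian elimination predicts them in polynomial time.

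## 3 Words as Programs

A *group word* may contain letters and their formal inverses. Once permutations are assigned to the letters, each group word has a value. An equation between words refers to their values.

### Random words

The following is a standard comparison argument [8].

**Lemma 3.1** *Let $\mu$ be a distribution on a finite group $H$ with $\mu(1)\ge\frac12$. Suppose that a uniform element of $H$ can be written as a product $y_1\cdots y_D$ of possibly dependent random elements, where*
$$\Pr[y_i=y]\le K(\mu(y)+\mu(y^{-1}))\quad\text{for all } i,y.$$
*Then a product of $L\ge4KD^2\ln(2|H|)$ independent samples from $\mu$ takes each value with probability at least $1/(2|H|)$.*

**Proof:** Let $x$ be uniform in $H$. Put $Pf(x)=\mathbb E_{y\sim\mu}f(xy)$ and $\mathcal E(f)=\frac12\mathbb E_{x,\,y\sim\mu}(f(x)-f(xy))^2$. For $f$ of mean zero, telescoping and Cauchy–Schwarz give
$$2\|f\|^2=\mathbb E\big(f(x)-f(xy_1\cdots y_D)\big)^2\le4KD^2\mathcal E(f).$$
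Since $P=(I+P')/2$ for a contraction $P'$, we have $\|Pf\|^2\le\langle f,Pf\rangle=\|f\|^2-\mathcal E(f)$. Hence $\|P^Lf\|\le\|f\|/(2|H|)$. Apply this to the indicator of one element minus $1/|H|$. □

Helfgott and Seress [13] proved that every transitive group of degree $s$ has diameter at most $D(s)=2^{O(\log^5s)}$ with respect to every generating set, with inverses allowed.

A *random word* is a concatenation of $\lceil8mD(s)^2\ln(2\cdot s!)\rceil$ independent pieces. Each piece is empty with probability $\frac12$ and is otherwise a uniform letter. It contains no inverses. If the letters generate a transitive group $G$ of degree $s$, Lemma 3.1 with $K=2m$ shows that a random word takes each value in $G$ with probability at least $1/(2|G|)$.

### Frames

**Definition 3.2** Let the letters act on a set $\Omega$, and let $\Delta\subseteq\Omega$ have size $t\ge11$. Group words $x_1,\dots,x_{t-2}$ form a *frame on $\Delta$* if $\Delta$ can be numbered $1,\dots,t$ so that each $x_i$ is the 3-cycle $(i\ \ t{-}1\ \ t)$, fixing the rest of $\Omega$.

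The frame determines the numbering. Every 3-cycle of $\Delta$ is a product of boundedly many $x_i$. Thus every element of $A_t$ is given by a known word of length $O(t)$ in the $x_i$. We call these words *constants*, and we put $\gamma=(1\,2\,3)$.

**Lemma 3.3** *If $1\ne h\in S_t$, then $\gamma$ is a product of $O(1)$ conjugates of $h^{\pm1}$ by elements of $A_t$. The expression can be found in polynomial time.*

**Proof:** Choose a 3-cycle $\sigma$ that does not commute with $h$. Then $[\sigma,h]$ is a product of two conjugates of $h^{\pm1}$. It is also a product of two 3-cycles, so it is a nontrivial element of a copy of $A_6$. Since $A_6$ is simple, boundedly many of its conjugates multiply to a 3-cycle. All 3-cycles are conjugate in $A_t$. □

Two 3-cycles with exactly one common point have a 3-cycle as their commutator. So there are constants $\alpha,\beta$ with $[\gamma^\alpha,\gamma^\beta]=\gamma$. Define
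$$\mathrm{And}(U,V)=[U^\alpha,V^\beta],$$
and extend And to many arguments by a balanced tree. It has two properties.

* If the $x_i$ form a frame and all arguments equal $\gamma$, its value is $\gamma$.
* If some argument equals 1, its value is 1, whether or not the $x_i$ form a frame.

Now let $y_1,\dots,y_e$ be group words that map $\Delta$ onto itself. Their *table* is the list of truth values of the statements "$y_\nu$ sends $i$ to $j$", in the numbering of the frame.

**Lemma 3.4** *Given words $x_i,y_\nu$ of length at most $L$ and a formula $\varphi$ of depth $d$ on tables, one can construct a group word $W_\varphi$ of length $4^dt^{O(1)}L$, in time polynomial in this bound, with the following property. Whenever the $x_i$ form a frame on a set preserved by the $y_\nu$, the value of $W_\varphi$ is $\gamma$ if the table satisfies $\varphi$, and is 1 otherwise.*

**Proof:** Say that a word *signals* a statement if it equals $\gamma$ when the statement is true and 1 when it is false. Signals are conjoined by And. A signal $U$ is negated by $\gamma U^{-1}$. Each gate multiplies length by at most four and adds $O(tL)$. It therefore suffices to signal each table entry with a word of length $t^{O(1)}L$.

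Fix $y=y_\nu$ and 3-cycles $\sigma,\sigma_0$ of $\Delta$. We first signal "$\sigma^y=\sigma_0$". For each 3-cycle $\sigma_1\ne\sigma_0$ of $\Delta$, consider the word $\sigma^y\sigma_1^{-1}$. If $\sigma^y=\sigma_0$, it has the known nontrivial value $\sigma_0\sigma_1^{-1}$. By Lemma 3.3, a product $U_{\sigma_1}$ of conjugates of this word and its inverse equals $\gamma$ in that case. If $\sigma^y=\sigma_1$, then $U_{\sigma_1}=1$. Since $\sigma^y$ is always a 3-cycle of $\Delta$, the And of all the $U_{\sigma_1}$ is the required signal.

Now choose 3-cycles $\sigma,\sigma'$ whose only common point is $i$. Then $y$ sends $i$ to $j$ exactly when both $\sigma^y$ and $\sigma'^y$ move $j$. This is a formula of depth $O(\log t)$ in the statements already signaled. □

## 4 The Reduction

**Theorem 4.1** *There is a constant $C$ such that, for every polyL problem $R$, a randomized algorithm does the following. Given $s,k,n$, it produces in time $O^*(1)$ a map $f$ from binary words of length at most $n$ to $\Sigma^*$, computable in time $O^*(1)$. Let $\mathcal F$ be any class of primitive $s$-state DFAs with*
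$$\log N(\mathcal F)\ge k+C\log^2s,$$
*and let $z\in\{0,1\}^k$. With probability at least $s^{-C}$, some $M\in\mathcal F$ satisfies*
$$M\text{ accepts }f(w)\iff w\in c(z)\qquad\text{for all }|w|\le n.$$

We use two published results, both resting on the classification of finite simple groups.

* (Maróti [18].) Apart from four Mathieu groups, a primitive group $G$ of degree $s$ either has order less than $s^{1+\log s}$, or satisfies $A_t^r\le G\le S_t\wr S_r$ with $s=\binom tj^r$ and $1\le j\le t/2$. In the latter case $G$ permutes a set $\Omega$ made of $r$ blocks of size $t$, and the $s$ points are the ways to choose a $j$-subset of every block.
* (Pyber and Shalev [22].) There are $2^{O(\log^2s)}$ conjugacy classes of primitive subgroups of $S_s$.

Call $G$ *large* if it has the wreath product form with $t\ge\max(11,r)$. Since $t^r\le s$ for every group of that form, all other primitive groups have order $2^{O(\log^2s)}$. Hence only $2^{O(\log^2s)}$ primitive transition structures have a group that is not large.

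A large group is transitive on the blocks, by primitivity. It satisfies $r!\le s$ and $|G:A_t^r|\le2^rr!\le s^2$.

**Proof of Theorem 4.1:** The algorithm makes the following choices.

1. It guesses $t\ge\max(11,r)$ and $r$ with $t^r\le s$, and an action of each letter on $\{1,\dots,r\}$. If this action is not transitive, it gives up. Otherwise it finds words $g_i$ of length less than $r$ sending 1 to $i$, and sets $y_{i,a}=g_i\,a\,g_{i\cdot a}^{-1}$.
2. It fixes $\ell\in[t-6,t-3]$ coprime to 6. For each letter $a$ it draws a random word $e_a$ and sets $\bar a=e_a(ae_a)^{\ell-1}$.
3. It draws random words $u,v$ and sets $\tau=u^{2\ell}$. For $1\le i\le t-2$ it sets $x_i=v^{-i}\tau v^i$, inverted when $t$ is even and $i$ is odd.
4. It draws random words $p,p'$.
5. It draws a uniform affine map $h$ over $\mathbb F_2$ from tables of the $y_{i,a}$ to $\{0,1\}^k$.

Define
$$f(w)=p\,W_{\varphi_w\circ h}\,p',$$
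with each $a^{-1}$ replaced by $\bar a$. The map $h$ has depth $O(\log s)$, so Lemma 3.4 gives the time bounds.

Fix $M\in\mathcal F$ with a large group $G$, and fix a numbering of its blocks. Let $\Delta$ be the first block and $q_0$ the start state. Call $M$ *good* if:

(a) the guesses in step 1 are correct for $M$;

(b) $\bar a=a^{-1}$ for every letter $a$;

(c) the $x_i$ form a frame on $\Delta$; and

(d) $q_0\,p\gamma p'$ is accepting and $q_0\,pp'$ is rejecting.

*Each such $M$ is good with probability $s^{-O(1)}$.* Event (a) has probability at least $s^{-m-2}$. Condition on it.

In $A_t$, the $\ell$-cycles have density $2/(\ell\,(t-\ell)!)$. The products of an $\ell$-cycle and a disjoint 3-cycle have density $2/(3\ell\,(t-\ell-3)!)$. Both densities are at least $1/(360t)\ge t^{-4}$. Thus a random word lies in $A_t^r$ and has a prescribed one of these two types on each block with probability at least $\frac12s^{-2}t^{-4r}\ge\frac12s^{-6}$. The same holds for $ae_a$.

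If $ae_a$ is an $\ell$-cycle on every block, then $a\bar a=1$. So (b) has probability $s^{-O(1)}$.

Suppose that $u$ has the second type on $\Delta$ and the first type elsewhere. Then $\tau$ is a 3-cycle $(\omega_1\,\omega_2\,\omega_3)$ of $\Delta$ and fixes the rest of $\Omega$. With probability at least $\frac12s^{-2}t^{-3}$, the word $v$ lies in $A_t^r$ and acts on $\Delta$ as follows. It cyclically permutes the $t-2$ points other than $\omega_2,\omega_3$. It fixes these two points if $t$ is odd and exchanges them if $t$ is even, so that its action is even. Number $\omega_1v^i$ as $i$, $\omega_2$ as $t-1$, and $\omega_3$ as $t$. This gives (c).

Given (c), the element $\gamma\in G$ sends some state $q$ to a state $q'\ne q$. The digraph with arcs $(qg,q'g)$, for $g\in G$, is connected, because its components form an invariant partition. Every vertex has equal in-degree and out-degree, so some arc leads from a rejecting state to an accepting state. With probability at least $1/(2s)$, the word $p$ sends $q_0$ to $q$. Independently, with probability at least $1/(2s^2)$, the word $p'$ sends $(q,q')$ to that arc. This gives (d).

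Multiplying, $M$ is good with probability at least some $\theta=s^{-O(1)}$.

*The table of a good automaton determines its transition structure.* For $\delta\in\Delta$, name the point $\delta g_i$ of $\Omega$ by $(i,\delta)$. The letter $a$ sends it to $(i\cdot a,\ \delta y_{i,a})$. So the table, together with the guesses, determines the action on $\Omega$. The values $s,t,r$ determine $j$, and hence the action on states.

*Some good automaton hashes to $z$.* Keep one member of $\mathcal F$ for each structure with a large group. For $C$ large enough, at least $N(\mathcal F)/2$ members remain. With probability at least $\theta/2$, a fraction at least $\theta/2$ of them are good. In that case there are at least $\theta N(\mathcal F)/4\ge2^k$ good members, all with distinct tables.

Let $X$ count the good members whose tables hash to $z$. Over the choice of $h$, we have $\lambda=\mathbb EX\ge1$. Pairwise independence gives $\mathbb EX^2\le\lambda+\lambda^2$. Hence $\Pr[X>0]\ge\lambda^2/\mathbb EX^2\ge\frac12$.

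For such a member, $W_{\varphi_w\circ h}$ equals $\gamma$ if $w\in c(z)$ and equals 1 otherwise. By (b) and (d), it accepts $f(w)$ exactly when $w\in c(z)$. The overall probability is at least $\theta/4\ge s^{-C}$. □

**Lemma 4.2** *In the setting of Theorem 4.1, if $\mathcal F$ is predictable in time $O^*(T)$, then so is $R$ with $k$-bit keys, by an algorithm that is also given $s$.*

**Proof:** A trial draws $f$, a training sample, and coins for the predictor of $\mathcal F$. It runs that predictor with error parameter $\epsilon/8$ on the transformed examples, stopping at its time bound. This defines a hypothesis, which labels $w$ by the prediction for $f(w)$.

By Theorem 4.1 and Markov's inequality, the hypothesis has error at most $\epsilon/4$ with probability at least $s^{-C}/2$. Perform $J=O(s^C\log(2/\epsilon))$ trials, and choose the best hypothesis on $O(\epsilon^{-2}\log(J/\epsilon))$ fresh examples. Except with probability $\epsilon/2$, its error is at most $\epsilon/2$. □

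## 5 Hardness Results

The first consequence is a completeness theorem that asks nothing of a primitive class except size.

**Corollary 5.1** *Let $\eta>0$. For all large $s$, let $\mathcal F_s$ be a class of primitive $s$-state DFAs with $N(\mathcal F_s)\ge2^{s^\eta}$. These classes are predictable in quasi-polynomial time if and only if every polyL problem is.*

**Proof:** Apply Lemma 4.2 with $s$ polynomial in $k$. Conversely, DFA prediction is a polyL problem. □

Let $\alpha(R)$ be the infimum of the $\alpha$ for which $R$ is predictable in time $O^*(2^{\alpha k})$. Let $\alpha_{DFA}$ be the infimum of the $\alpha$ for which DFAs with at most $s$ states are predictable in time $O^*(s^{\alpha(m-1)s})$. In both definitions, exhaustive search achieves $\alpha=1$.

**Theorem 5.2** *$\alpha_{DFA}$ is the maximum of $\alpha(R)$ over all polyL problems $R$. In particular, it does not depend on $m\ge2$.*

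**Proof:** By Dixon's theorem [9], two random permutations generate $A_s$ or $S_s$ with probability tending to 1. So for large $s$ there are at least $(s!)^{m-1}/2$ primitive structures. Given $k$, take the least $s$ for which this bound meets the hypothesis of Theorem 4.1. Then $(m-1)s\log s=(1+o(1))k$, and Lemma 4.2 gives $\alpha(R)\le\alpha_{DFA}$.

For the converse, number the reachable states of a DFA in breadth-first order. Use $O(s)$ bits to record the number of states, the accepting states, and the transitions that discover new states. At most $(m-1)s+1$ transitions remain, and each needs $\lceil\log s\rceil$ bits. These keys have length $(1+o(1))(m-1)s\log s$ and can be evaluated in logarithmic space. The resulting problem has exponent at least $\alpha_{DFA}$. □

To treat arbitrary subclasses, we use an assumption that holds at all large key lengths. For $0<\alpha\le1$, let $\mathrm H(\alpha)$ be the following statement.

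> There are a polyL problem $R$ and a polynomial $n(k)$ such that, for every $\delta>0$, every algorithm running in time $2^{(\alpha-\delta)k}$ fails, for all large $k$, to predict $R$ with error $\frac14$ on words of length at most $n(k)$.

**Comments:** $\mathrm H(1)$ holds if some weak pseudorandom function computable in polylogarithmic space admits no attack exponentially faster than key search.

$\mathrm H(\frac12)$ holds if the decisional Diffie–Hellman problem on elliptic curves of $k$-bit prime order needs time $2^{(1/2-o(1))k}$ for all large $k$. Here the concept tests whether $Q=zP$. As in [15], the word lists the repeated doublings of $P$, which makes the test parallel. The self-reduction of [20] supplies the examples.

**Theorem 5.3** *Assume $\mathrm H(\alpha)$. For infinitely many $s$, let $\mathcal F_s$ be a class of primitive $s$-state DFAs, with $\log N(\mathcal F_s)=(\log s)^{\omega(1)}$. Then for no $\delta\in(0,\alpha)$ are these classes predictable in time $O^*(N(\mathcal F_s)^{\alpha-\delta})$.*

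**Proof:** Suppose they are. Put $k=\lfloor\log N(\mathcal F_s)-C\log^2s\rfloor$. Then $k=(1-o(1))\log N(\mathcal F_s)$ and $\log s=k^{o(1)}$. Every factor hidden by $O^*$ is therefore $2^{o(k)}$, and Lemma 4.2 predicts $R$ in time $2^{(\alpha-\delta+o(1))k}$ when given $s$.

To dispense with $s$, run the trials for every $s\le2^{\delta k/(4C+4)}$. Stop each evaluation of a hypothesis after $2^{(\alpha-\delta/2)k}$ steps, and select the best hypothesis on fresh examples. This takes time $2^{(\alpha-\delta/4+o(1))k}$ and succeeds for infinitely many $k$, contradicting $\mathrm H(\alpha)$. □

Under $\mathrm H(1)$, then, every such class whose structures can be listed efficiently has prediction time $N^{1\pm o(1)}$, up to the factors hidden by $O^*$.

For the consistency problem a worst-case assumption suffices. The *randomized Strong Exponential Time Hypothesis* says that for each $\delta>0$ there is a $q$ such that $q$-SAT on $k$ variables has no randomized algorithm of time $2^{(1-\delta)k}$.

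**Theorem 5.4** *Assume this hypothesis, and let $\delta>0$. No algorithm decides whether a labeled sample of total length $L$ has a consistent DFA with at most $s$ states in time $s^{(1-\delta)(m-1)s}L^{O(1)}$.*

**Proof:** Let $s\equiv1\pmod3$, put $\ell=s-3$, and fix a letter $a$. Consider the automata on $\{1,\dots,s\}$ in which $a=(1\,2\cdots s)$, every other letter $b$ satisfies $b^\ell=\gamma$, and 1 is the start state and the only accepting state. There are at least $((\ell-1)!)^{m-1}$ of them, since $b$ may be $\gamma$ times any $\ell$-cycle on the remaining states.

They all give the same labels to the words $a^iua^j$, where $0\le i,j<s$ and $u$ is empty, $a$, or $b^\ell$. Put these labeled words in the sample.

Conversely, consider a consistent DFA with at most $s$ states. The suffixes $a^j$ distinguish the $s$ states reached by the words $a^i$, so there are no other states. The same suffixes identify the state reached by each $a^iu$. Hence the DFA is one of the automata just described.

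In all of them, $a^{-1}=a^{s-1}$ and $b^{-1}=b^{3\ell-1}$. The conjugates of $b^\ell$ by powers of $a$ are the 3-cycles on consecutive states, and $O(s^2)$ of these suffice to express any element of $A_s$. So fixed words of polynomial length form a frame in every consistent automaton.

Given a $q$-CNF $\psi$ on $k$ variables, take the least admissible $s$ with $((\ell-1)!)^{m-1}\ge2^k$. Then $(m-1)s\log s=(1+o(1))k$. Let $h$ be a random affine map from tables of the letters to $\{0,1\}^k$. The formula $\psi\circ h$ has depth $O(\log k)$, so $W_{\psi\circ h}$ has polynomial length. Remove its inverses and add it as a negative example.

If $\psi$ is unsatisfiable, this word acts as the identity in every candidate, and no consistent DFA remains. If $\psi$ is satisfiable, then with probability at least $\frac12$ some table hashes to a satisfying assignment. In that automaton the word moves state 1 to state 2 and is rejected. An algorithm with the stated running time would thus solve $q$-SAT in randomized time $2^{(1-\delta+o(1))k}$ for every $q$. □

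## 6 One Word for All Automata

The frame in Section 4 works for an inverse polynomial fraction of the automata. When inverses are allowed, a single frame works for all *generating assignments*, meaning those under which the letters generate $A_s$ or $S_s$.

Lubotzky [17] constructed word maps with prescribed behavior on simple groups, without useful length bounds. Kozma and Thom [16] used random words and iterated commutators to obtain short laws for $S_s$. We use their device to test whether a word is trivial.

**Theorem 6.1** *For $s\ge11$, there are group words $X_1,\dots,X_{s-2}$ of length $2^{O(\log^5s)}$ that form a frame under every generating assignment.*

**Proof:** Draw candidates $x=(x_1,\dots,x_{s-2})$ as in step 3 of Section 4, with $t=s$, $r=1$ and $\ell$ as in step 2. Their values are always even, since $\tau$ is a square. Under each generating assignment, a candidate is a frame with probability $s^{-O(1)}$. There are at most $(s!)^m$ assignments, so some list of $s^{O(1)}$ candidates contains a frame for each.

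Carmichael's presentation of $A_s$ has relators $x_i^3$ and $(x_ix_j)^2$ for $i\ne j$ [6]. The group $A_s$ is simple, and its automorphisms are conjugations by elements of $S_s$. So if these relators are trivial, then either every $x_i$ is trivial or $x$ is a frame.

Let $\rho_1,\dots,\rho_q$ be a list of $s^{O(1)}$ words that includes these relators. We construct a *guard*: a word equal to the constant $\gamma$ of $x$ if $x$ is a frame and all $\rho_i$ are trivial, and equal to 1 otherwise.

Let $Z$ be a product of $s^{O(1)}$ independent factors. Each is empty with probability $\frac12$ and is otherwise $\rho_i^g$, for a uniform $i$ and a random word $g$. Let $\hat\gamma$ be the word in $x$ that represents $\gamma$, and put
$$V=(\hat\gamma Z)^{\ell^2}.$$
If all $\rho_i$ are trivial, then $V=\hat\gamma$, because $\ell^2\equiv1\pmod3$.

Otherwise the normal closure $H$ of the $\rho_i$ is $A_s$ or $S_s$. By Lemma 3.3, a uniform element of $H$ is a product of $O(s)$ conjugates of the $\rho_i^{\pm1}$. Conjugate the whole expression by an independent uniform element of the group generated by the letters. The product stays uniform, and each factor becomes uniform within its conjugacy class.

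Lemma 3.1 now applies with $K=4q$, so $Z$ takes each value in $H$ with probability at least $1/(2\cdot s!)$. Since $\hat\gamma$ is even, $\hat\gamma Z$ is an $\ell$-cycle with probability at least $1/(1440s)$. In that event $V=1$.

Take the And of $s^{O(1)}$ independent copies of $V$, using the constants of $x$. By a union bound over assignments, some outcome is a guard under all of them.

Let $E_j$ be the guard for candidate $j$ with only its own relators. It is nontrivial exactly when that candidate is a frame. Let $\Gamma_j$ be the guard for candidate $j$ with $E_1,\dots,E_{j-1}$ added to the list. It is nontrivial exactly when candidate $j$ is the first frame.

Finally, let $\beta_{j,i}$ be a constant of candidate $j$ that conjugates $\gamma$ to $(i\ \ s{-}1\ \ s)$, and set $X_i=\prod_j\Gamma_j^{\beta_{j,i}}$. These words equal the first frame on the list. Their length is $s^{O(1)}D(s)^2$. □

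**Corollary 6.2** *Let a property of transition structures be computed from the table of the letters by a formula of depth $d$. For $s\ge11$, there is a group word of length $4^d2^{O(\log^5s)}$ which, under every generating assignment, is a 3-cycle if the property holds and the identity otherwise.*

**Proof:** Apply Lemma 3.4 with the frame of Theorem 6.1. The property does not depend on the numbering of states. □

Conversely, multiplying along a balanced tree decides whether a word of length $L$ is trivial in depth $O(\log L\cdot\log s)$. On generating assignments, words of quasi-polynomial length therefore define exactly the properties of polylogarithmic depth.

## 7 Conclusion

### Summary of results

A word can treat the transition table of a primitive automaton as the input to a computation. Every class of primitive DFAs can therefore simulate every polyL concept class with nearly as many keys as it has structures, through a randomized quasi-polynomial reduction. This identifies the exponent of DFA prediction with the largest exponent of any polyL problem. Under $\mathrm H(1)$, the prediction time of a super-quasi-polynomial class of primitive DFAs is at least $N^{1-o(1)}$, however the class is chosen.

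### Open problems

For concepts evaluated by polynomial-size formulas, the only superpolynomial cost in our reduction is the diameter $D(s)$. Can it be avoided? Does Theorem 6.1 hold for words without inverses? For imprimitive automata, where Gaussian elimination sometimes helps, what quantity replaces $N$?

Theorem 5.4 does not cover prediction with arbitrary hypotheses, and we do not know whether $\mathrm H(1)$ follows from a worst-case assumption about satisfiability. The question of [21], whether DFAs reduce to Boolean formulas in polynomial time, is also not settled here.

## References

[1] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75, 1987.

[2] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comp. Sys. Sci.*, 38, 1989.

[3] R. Beals, C. R. Leedham-Green, A. C. Niemeyer, C. E. Praeger, and Á. Seress. A black-box group algorithm for recognizing finite symmetric and alternating groups, I. *Trans. AMS*, 355, 2003.

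[4] A. Borodin. On relating time and space to size and depth. *SIAM J. Computing*, 6, 1977.

[5] Y. Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.

[6] H. S. M. Coxeter and W. O. J. Moser. *Generators and Relations for Discrete Groups*. Springer, 4th edition, 1980.

[7] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *Proceedings of COLT*, 2021.

[8] P. Diaconis and L. Saloff-Coste. Comparison techniques for random walk on finite groups. *Annals of Probability*, 21, 1993.

[9] J. D. Dixon. The probability of generating the symmetric group. *Math. Z.*, 110, 1969.

[10] H. Fernau, P. Heggernes, and Y. Villanger. A multi-parameter analysis of hard problems on deterministic finite automata. *J. Comp. Sys. Sci.*, 81, 2015.

[11] G. Giapitzakis, K. Fountoulakis, E. Nichani, and J. D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. Preprint, 2025.

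[12] E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37, 1978.

[13] H. A. Helfgott and Á. Seress. On the diameter of permutation groups. *Annals of Mathematics*, 179, 2014.

[14] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comp. Sys. Sci.*, 63, 2001.

[15] M. Kearns and L. G. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM*, 41, 1994.

[16] G. Kozma and A. Thom. Divisibility and laws in finite simple groups. *Math. Ann.*, 364, 2016.

[17] A. Lubotzky. Images of word maps in finite simple groups. *Glasgow Math. J.*, 56, 2014.

[18] A. Maróti. On the orders of primitive groups. *J. Algebra*, 258, 2002.

[19] W. D. Maurer and J. L. Rhodes. A property of finite simple non-abelian groups. *Proc. AMS*, 16, 1965.

[20] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM*, 51, 2004.

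[21] L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *J. Comp. Sys. Sci.*, 41, 1990.

[22] L. Pyber and A. Shalev. Asymptotic results for primitive permutation groups. *J. Algebra*, 188, 1997.
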